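# Optimal Length and Noise Threshold of Complete Traceability Codes for Averaging Attacks by Coalitions of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary fingerprinting codes that identify a whole coalition from the noisy average of its codewords, when the size of the coalition is unknown. Suppose that any subset of the $M$ users may collude and that a fraction $\tau<1/4$ of the coordinates is corrupted. We prove that the minimal length is $(2+o(1))M/((1-2\tau)\log_2M)$, so the counting bound is attained. For Euclidean noise we find the sharp threshold, below which the minimal length is $(2+o(1))M/\log_2M$. We also find the threshold for a fixed bound $t$ on the coalition size: the critical noise energy per coordinate is $1/(16t(t-1))$. The noiseless codes are explicit, while the codes for noisy attacks involve random choices.

## 1 Introduction

A dealer who sells multimedia content marks each copy with a binary fingerprint. Several buyers can average their copies and add noise to the result. A complete traceability code lets the dealer name all of them. Such codes do not exist for arbitrary linear attacks with noise [3], but they do exist for averaging [2].

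Vorobyev [1] proved that, for coalitions of size at most $t$ and a fraction $\tau<1/4$ of corrupted coordinates, the rate $(1-2\tau)\frac{\log_2t}{6t}(1+o(1))$ is achievable. This is one third of the counting bound. He deduced that Euclidean noise of energy $\alpha n$ can be tolerated at length $n$ if $\alpha<1/(8t^2(t-1)^2)$.

We show how far these estimates can be pushed in two directions. First, when the coalition size is unrestricted, the counting bound is asymptotically exact, including the factor $1-2\tau$. Second, for every $t\ge2$ the critical value of $\alpha$ is $1/(16t(t-1))$, which is $t(t-1)/2$ times the value in [1]. We do not determine the leading constant of the rate when $t$ is fixed and $M\to\infty$.

If the dealer saw the sum instead of the average, the first problem would be classical coin weighing. There $(2+o(1))M/\log_2M$ weighings are necessary [4] and sufficient [5, 6], while the random coding bound of [4] has the constant $\log_29$. With a fraction $\tau<1/4$ of wrong answers the order $\Theta(M/\log M)$ is known [7], but we have not seen the constant determined.

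Averages bring a further difficulty, since the sums of two coalitions of different sizes must not be proportional to those sizes. A parity argument shows that $O(\log^2M)$ rows added to Lindström's matrix [5] exclude this. We then add noise resistance with no loss beyond the counting bound.

Section 2 gives the definitions and the converse bounds. Section 3 treats coalitions of any size, and Section 4 treats fixed $t$. Open questions are collected in Section 5.

## 2 Problem statement

Logarithms are binary and $[M]=\{1,\dots,M\}$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, $\mathrm{wt}(x)$ for the number of nonzero entries of $x$, and $1_I$ for the indicator vector of $I$. A coalition is a nonempty subset of $[M]$. For a binary $n\times M$ matrix $H$, the coalition $I$ produces $\sigma(H\mid I)=H1_I/|I|$.

**Definition 1** ([1, 2]). The matrix $H$ is a *Hamming $(t,T)$-light complete traceability code* if
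$$\mathrm{wt}\big(\sigma(H\mid I)-\sigma(H\mid J)\big)>2T$$
for all distinct coalitions $I,J$ of size at most $t$. It is a *Euclidean $(t,\delta)$-light complete traceability code* if $\|\sigma(H\mid I)-\sigma(H\mid J)\|>2\delta$ for all such $I,J$.

We call these Hamming and Euclidean codes for short. We assume $2\le t\le M$ and measure Euclidean noise by the number $\gamma$ defined by
$$\delta^2=\frac{\gamma n}{16t(t-1)}.$$
Let $n_H(M,t,\tau)$ be the least length $n$ of a Hamming $(t,\lfloor\tau n\rfloor)$ code with $M$ columns. Let $n_E(M,t,\gamma)$ be the least length of a Euclidean code with noise level $\gamma$. As in [1], $R_E(n,t,\delta)$ is the largest rate $n^{-1}\log M$ of a Euclidean code of length $n$.

The *difference vector* of distinct coalitions $I,J$ is $z=1_I/|I|-1_J/|J|$. If $|I|,|J|\le t$, then
$$\|z\|^2=\frac{|I\triangle J|}{|I||J|}\ge\frac1{t(t-1)},\tag{1}$$
with equality when $J\subset I$, $|I|=t$ and $|J|=t-1$.

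Let $G$ be the sign matrix obtained from $H$ by replacing zeros with $-1$. The entries of $z$ sum to zero, so $Gz=2Hz$. The two conditions of Definition 1 therefore read
$$\mathrm{wt}(Gz)>2T\qquad\text{and}\qquad\|Gz\|^2>\frac{\gamma n}{t(t-1)}.\tag{2}$$

The converse bounds follow from standard arguments, the first of which goes back to [4].

**Proposition 1.**
1. If $t\ge M/2$, every Hamming $(t,T)$ code has $n-2T\ge(2-o(1))M/\log M$. The same holds for Euclidean codes with $T=0$.
2. Every Euclidean code has $\gamma<M/(M-1)$.

*Proof.* 1. Delete any $2T$ rows. The remaining entries of $H1_I$ determine $I$ among the sets of size $\lfloor M/2\rfloor$. Choose such a set uniformly, so that its entropy is $M-O(\log M)$. Each entry is an integer random variable with variance at most $M$, and hence has entropy at most $\frac12\log M+O(1)$. Subadditivity of entropy gives the claim.

2. Take $z$ attaining equality in (1) and permute its entries at random. For a row $g$ of $G$ with mean entry $\bar g$,
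$$\mathbb E\langle g,z\rangle^2=\frac{\|z\|^2}{M-1}\sum_i(g_i-\bar g)^2\le\frac{M}{M-1}\cdot\frac1{t(t-1)}.$$
Sum over the rows and compare with (2). ∎

Besides the Chernoff and Hoeffding inequalities, we use two known facts. Put $p(k)=\min(1/2,k^{-1/2})$.

**(F1)** (Erdős [9].) Suppose that at least $k\ge1$ entries of $x$ have absolute value at least $\lambda>0$. For a uniform sign vector $g$, the number $\langle g,x\rangle$ lies in a given open interval of length $2\lambda$ with probability at most $p(k)$. In particular, it takes any given value with probability at most $p(\mathrm{wt}(x))$.

**(F2)** (Restricted isometry [10].) For $0<\varepsilon<1$ there is $c>0$ with the following property. If $k\log M\le cn$, then with probability at least $1-2e^{-cn}$ a uniform $n\times M$ sign matrix $G$ satisfies
$$(1-\varepsilon)n\|x\|^2\le\|Gx\|^2\le(1+\varepsilon)n\|x\|^2\quad\text{whenever }\mathrm{wt}(x)\le k.$$

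## 3 Light complete traceability codes of optimal length

Our main results are the following two theorems.

**Theorem 1.** Fix $0\le\tau<1/4$. For $M/2\le t\le M$,
$$n_H(M,t,\tau)=\frac{2M}{(1-2\tau)\log M}(1+o(1)),\qquad M\to\infty.$$

**Theorem 2.** Fix $0\le\gamma<1$. For $M/2\le t\le M$,
$$n_E(M,t,\gamma)=\frac{2M}{\log M}(1+o(1)),\qquad M\to\infty.$$

Both noise ranges are sharp up to their endpoints. For $\tau>1/4$ the number of users is bounded, by the Plotkin bound applied to one-element coalitions. For $\gamma>1$ it is bounded by Proposition 1.

The lower bounds on the length are given by Proposition 1, so it remains to construct the codes. We start without noise. Call a nonzero vector *admissible* if it equals $a1_I-b1_J$, where $a,b$ are positive integers and $I,J$ are arbitrary sets, possibly empty. Every difference vector is proportional to an admissible one. Every nonzero restriction of an admissible vector is admissible.

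**Lemma 1.** There is an explicit binary matrix $H$ with $M$ columns and
$$\frac{2M}{\log M}\Big(1+O\Big(\frac{\log\log M}{\log M}\Big)\Big)$$
rows such that $Hz\ne0$ for every admissible $z$.

*Proof.* Identify a nonnegative integer with the set of positions of its binary ones. Then $\mathcal F=\{0,1,\dots,m\}$ is closed under taking subsets. The columns are indexed by the pairs $(u,j)$ with $u\in\mathcal F$ and $0\le j<|u|$. Let $u_j$ consist of the first $j+1$ elements of $u$, and put
$$f_{u,j}(x)=\frac{1-\prod_{i\in u_j}(1-2x_i)}2\prod_{i\in u\setminus u_j}x_i.$$
This multilinear polynomial takes the values $0,1$ on binary vectors and vanishes at the origin. It involves only the variables in $u$, and its coefficient at $x^u=\prod_{i\in u}x_i$ is $(-2)^j$.

For every nonempty $v\in\mathcal F$ take the row with entries $f_{u,j}(1_v)$. These $m$ rows are a version of Lindström's matrix [5]. Add the indicator rows of the $O(\log^2m)$ nonempty classes
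$$C_{w,j}=\{(u,j):|u|=w\}.$$
The number of columns is $\sum_{u\le m}|u|=\frac12m\log m+O(m)$. Taking the least $m$ for which this is at least $M$, and discarding extra columns, gives the stated size.

Suppose that $Hz=0$ for an admissible $z=a1_I-b1_J$. We may assume that $a,b$ are coprime, and that $I,J$ are disjoint if $a=b$.

The polynomial $f=\sum z_{u,j}f_{u,j}$ vanishes at $1_v$ for all $v\in\mathcal F$, and all its monomials are indexed by members of $\mathcal F$. Hence $f=0$, since a minimal monomial $x^v$ with nonzero coefficient would give $f(1_v)\ne0$.

Among the classes meeting $I\cup J$, choose $C=C_{w,j}$ with the largest $w$, and then with the smallest $j$. For $|u|=w$, the coefficient of $f$ at $x^u$ is
$$\sum_{j'\ge j}(-2)^{j'}z_{u,j'}=0.$$
Thus all entries of $z$ in $C$ are even. The indicator row of $C$ gives
$$a|I\cap C|=b|J\cap C|,\tag{3}$$
so both intersections are nonempty.

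If $a$ were even, then $b$ would be odd, and $z$ would be odd on $J\cap C$. So $a$ is odd, and by symmetry $b$ is odd. Evenness of $z$ on $C$ now forces $I\cap C=J\cap C$. Then (3) gives $a=b$, which contradicts disjointness. ∎

This code can be decoded in time polynomial in $M$. For each candidate size $q$, compute $f$ from $q\,\sigma(H\mid I)$ by Möbius inversion. Process the sets $u$ in order of decreasing size, reading the coefficient at $x^u$ in base $-2$ and subtracting the columns found. By the lemma, exactly one $q$ yields a coalition with the observed average.

**Remark 1.** The same argument gives $k$ positive integers below $2^{k+O(\sqrt k\log k)}$ whose nonempty subsets have distinct means. The earlier bound known to us has order $4^k$ [13]. Put $h=\lceil\sqrt k\rceil$ and $Q=2k^2$, and take any $k$ of the numbers
$$Q^j+Q^h2^j(2^hQ)^u,\qquad0\le u,j<h.$$
Equal means give an admissible relation $z$ with $a,b\le k$. Reading this relation digit by digit yields $\sum_uz_{u,j}=0$ for each $j$ and $\sum_j2^jz_{u,j}=0$ for each $u$. The parity argument at the smallest occupied $j$ gives a contradiction. The base $2$ is optimal, since the sums of the $\lfloor k/2\rfloor$-element subsets must be distinct.

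For the rest of the section $M$ is large, and
$$\ell=\lceil\log M\rceil,\qquad L=2^{\lceil\sqrt\ell\rceil},\qquad B=L^5.$$
Thus $L$ grows faster than every fixed power of $\ell$, while $B=M^{o(1)}$. We round $M$ up to a multiple of $B$, which does not change $\ell$, and discard the extra columns at the end. Split the users into $B$ *blocks* of size $M_0=M/B$. The next lemma gives a single block a small amount of noise resistance.

**Lemma 2.** There is an $n_0\times M_0$ sign matrix $P$ with $n_0=(2+o(1))M_0/\log M$ such that $\mathrm{wt}(Pz)\ge n_0/(2\ell^2)$ for every admissible $z$.

*Proof.* Let $H_0$ be the $m_0\times M_0$ matrix from Lemma 1, and put $s=\lceil m_0/\ell^2\rceil$. Take a $2s\times m_0$ Cauchy matrix over a prime field of size $O(m_0)$, and lift its entries to their least nonnegative residues. Every square submatrix of the resulting integer matrix $V$ is nonsingular. Consequently $0<\mathrm{wt}(y)\le s$ implies $\mathrm{wt}(Vy)>s$.

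Write each row of $VH_0$ in binary, as a combination of $O(\ell)$ binary rows, and append these rows to $H_0$. Also append $s$ zero rows. The resulting matrix $H_1$ has $n_0=m_0+O(s\ell)=(1+o(1))m_0$ rows. For admissible $z$, one of $H_0z$ and $VH_0z$ has weight greater than $s$, so $\mathrm{wt}(H_1z)>s$.

Let $P$ be the sign matrix of $H_1$. If the entries of $z$ sum to zero, then $Pz=2H_1z$. Otherwise the last $s$ entries of $Pz$ are nonzero. In both cases $\mathrm{wt}(Pz)\ge s\ge n_0/(2\ell^2)$. ∎

### Proof of Theorem 1

As in [1], the rows will be independent. However, we draw them from a subspace whose dimension matches the noiseless counting bound.

Let $Z$ be the set of admissible vectors with $a,b\le M$. It contains a nonzero multiple of every difference vector. At most $M^2(3M+1)^k$ of its members have weight at most $k$.

**Lemma 3.** There is a random sign vector $g$, taking values in a fixed subspace of $\mathbb R^M$ of dimension at most $d=(2+o(1))M/\log M$, with the following property. For some $\eta=o(1)$ and all $z\in Z$,
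$$\Pr(\langle g,z\rangle=0)\le\begin{cases}1/2+\eta,&\mathrm{wt}(z)<\ell,\\ \eta,&\mathrm{wt}(z)\ge\ell.\end{cases}$$

*Proof of Lemma 3.* We first fix sets of blocks $S_1,\dots,S_{\ell^3}$ with two properties.

(a) Every block belongs to at most $2\ell^2$ of the sets.

(b) Given any $2\ell^4$ blocks, all but at most $\ell^2$ of the sets contain at least $\ell^3$ of them.

To obtain them, put each block into each set independently with probability $1/\ell$. By Chernoff's inequality, (a) fails with probability at most $Be^{-\ell^2/3}$, and (b) fails with probability at most $B^{2\ell^4}2^{\ell^3}e^{-\ell^5/4}$. Both bounds tend to zero, because $\log B=O(\sqrt\ell)$.

Next we fix a sign matrix $A$ with $\ell^8M_0$ rows and $M$ columns such that the following holds.

(c) For every $z\in Z$ with $\mathrm{wt}(z)\le2\ell^4M_0$, each value occurs in at most a fraction $p(\mathrm{wt}(z))+1/\ell$ of the entries of $Az$.

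A random matrix works. The possible values are integers of absolute value at most $M^2$, so there are $2^{O(\ell^5M_0)}$ pairs of a vector and a value. By (F1) and Hoeffding's inequality, each pair violates (c) with probability at most $e^{-2\ell^6M_0}$.

To generate $g$, choose $i\in[\ell^3]$ uniformly. On each block in $S_i$, independently, place a uniform row of $P$ multiplied by a uniform sign. On all remaining coordinates use the entries of one independent uniform row of $A$.

The vector $g$ lies in the span of the rows of $P$ placed on single blocks and the rows of $A$ set to zero on some $S_i$. This span has dimension at most
$$d=Bn_0+\ell^{11}M_0=(2+o(1))M/\log M.$$

*The first case: $z$ is nonzero on at least $2\ell^4$ blocks.* By (b), with probability at least $1-1/\ell$ the set $S_i$ contains at least $\ell^3$ of these blocks. By Lemma 2, each of them independently makes a nonzero contribution to $\langle g,z\rangle$ with probability at least $1/(2\ell^2)$. So with probability $1-o(1)$ there are at least $\ell/4$ nonzero contributions. Condition on everything except their signs and apply (F1). This gives $\Pr(\langle g,z\rangle=0)=o(1)$.

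*The second case: $z$ is nonzero on fewer than $2\ell^4$ blocks.* Let $z'$ be $z$ set to zero on $S_i$. By (a) and Markov's inequality, $\mathrm{wt}(z')>\mathrm{wt}(z)/2$ with probability at least $1-4/\ell$. Condition on such an $i$ and on the entries of $g$ in $S_i$. Applying (c) to $z'$ gives
$$\Pr(\langle g,z\rangle=0)\le p(\lceil\mathrm{wt}(z)/2\rceil)+5/\ell.$$
The estimates in both cases are uniform in $z$, and the lemma follows. ∎

Fix $\varepsilon>0$. Let $G$ consist of $n=\lceil(1+\varepsilon)d/(1-2\tau)\rceil$ independent copies of $g$. Call $z\in Z$ *bad* if $Gz$ has at least $(1-2\tau)n$ zero entries.

There are $2^{O(\ell^2)}$ vectors in $Z$ of weight less than $\ell$. Since $1-2\tau>1/2$, each of them is bad with probability $e^{-\Omega(n)}$. So with probability $1-o(1)$ none of them is bad.

For the other vectors we take a union bound over sets of rows, following an idea of Komlós [11]. Suppose that some $z$ of weight at least $\ell$ is bad. Among the rows orthogonal to $z$ choose a basis of their span, indexed by $E\subset[n]$. Let $E'$ index the other rows orthogonal to $z$. Then $|E|\le d$, so $|E'|\ge\varepsilon d$.

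Fix such disjoint sets $E,E'$ and condition on the rows in $E$. If some vector of $Z$ of weight at least $\ell$ is orthogonal to these rows, fix one, say $z^*$. Any row in their span is orthogonal to $z^*$. Hence all rows in $E'$ lie in this span with probability at most $\eta^{\varepsilon d}$. The probability that a bad vector of weight at least $\ell$ exists is therefore at most
$$3^n\eta^{\varepsilon d}=o(1),$$
because $n=O(d)$ and $\eta\to0$.

So some $G$ satisfies $\mathrm{wt}(Gz)>2\tau n$ for all $z\in Z$. By (2) it defines a Hamming $(M,\lfloor\tau n\rfloor)$ code. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### Proof of Theorem 2

Let $I,J$ be distinct coalitions of sizes $q\ge r$. Put $\theta=q/r\ge1$ and $z=1_I-\theta1_J$, which is $q$ times their difference vector. We construct a sign matrix $G$ with $n=(2+o(1))M/\log M$ rows such that, uniformly in $I$ and $J$,
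$$\|Gz\|^2\ge(1-o(1))n.\tag{4}$$
For $q\le t$ this implies (2), because $t\to\infty$ and $\gamma<1$.

Fix a sign matrix $F$ with $\varphi=8L^2\ell$ rows and $M$ columns, in which distinct columns have inner product at most $\varphi/L$ in absolute value. A random matrix has this property with probability $1-o(1)$, by Hoeffding's inequality. The matrix $G$ consists of four parts.

**Part $G_1$.** Split the blocks into $L$ groups of $L^4$ blocks, and let $W$ be a Hadamard matrix of order $L^4$. For each group take $N=L^4n_0$ rows. On the columns of this group they form $W\otimes P$, a product familiar from the noisy adder channel [12]. On the other columns they repeat the rows of $F$ cyclically.

There are $LN=Bn_0$ rows in total. Distinct columns of $G_1$ have inner product at most $2N+L(N/L+\varphi)\le4N$ in absolute value. Hence every real vector $x$ satisfies
$$\|G_1x\|^2\ge Bn_0\big(\|x\|^2-4\|x\|_1^2/L\big).\tag{5}$$

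**Part $G_2$.** For each group and each row of $F$ form two rows, by overwriting the entries in that group with all $1$ and with all $-1$. Repeat each of them $\lceil M/(\ell^2L\varphi)\rceil$ times.

**Part $G_3$.** Let $\mu$ be the power of two in $[\ell^3,2\ell^3)$. By an *interval* we mean a dyadic interval of $[2^\ell]$ of length at least $\mu$. For each of the at most $\ell$ possible lengths, take a Hadamard matrix of order $2^\ell/\mu$. Assign distinct columns of it to the intervals of that length, and give each user the column of the interval containing that user. Writing $x(Q)$ for the sum of the entries of $x$ in $Q$, we have
$$\|G_3x\|^2=\frac{2^\ell}{\mu}\sum_Qx(Q)^2,\tag{6}$$
where the sum is over all intervals.

**Part $G_4$.** Take $\lceil M/\ell^2\rceil$ rows such that $\|G_4x\|^2\ge M\|x\|^2/(2\ell^2)$ whenever $\mathrm{wt}(x)\le M/\ell^4$. They exist by (F2).

The last three parts have $O(M/\ell^2)$ rows, so $n=(1+o(1))Bn_0$, as required.

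In proving (4) we may assume that $\|Gz\|^2\le n\le M$. Then (6) gives
$$\sum_Qz(Q)^2\le\mu.\tag{7}$$
This forces the ratio of the two sizes to be close to a fraction with a small denominator.

**Lemma 4.** If (7) holds, there are positive integers $a\le\mu$ and $b$ with $r|\theta-b/a|\le8\mu^4$.

*Proof of Lemma 4.* If $r<16\mu^4$, take $a=1$ and let $b$ be an integer nearest to $\theta$.

Assume now that $r\ge16\mu^4$. At least $r/\mu$ of the shortest intervals meet $J$. By (7), one of them, $Q_0$, has $|z(Q_0)|\le\mu/\sqrt r\le1/(4\mu)$. Put
$$a=|J\cap Q_0|,\qquad b=|I\cap Q_0|,\qquad\rho=|\theta-b/a|.$$
Then $1\le a\le\mu$ and $\rho\le1/(4a\mu)$. Also $b\ge1$, since $\theta\ge1$.

We may assume that $\rho>0$. Put $X=1/(4a\rho)\ge\mu$. If $r\le X$, then $r\rho\le1$ and we are done. Otherwise call an interval *heavy* if it contains more than $X$ elements of $J$. The whole range is heavy, and the shortest intervals are not.

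Every element of $J$ lies in a non-heavy half of a heavy interval, so there are at least $r/(2X)$ heavy intervals. Each of them contains a minimal heavy interval, and an interval is contained in at most $\ell$ intervals. Hence there are at least $r/(2X\ell)=2ar\rho/\ell$ minimal heavy intervals.

A minimal heavy interval $Q$ has $X<|J\cap Q|\le2X$. Therefore
$$\frac1{4a}<\rho\,|J\cap Q|\le\frac1{2a}.$$
The number $z(Q)$ differs from a multiple of $1/a$ by exactly $\rho|J\cap Q|$, so $|z(Q)|\ge1/(4a)$. Now (7) gives $\mu\ge r\rho/(8a\ell)$, and hence $r\rho\le8a\ell\mu\le8\mu^4$. ∎

Write $U\lesssim U'$ if $U\le\ell^CU'$ for an absolute constant $C$ and all large $M$. Put $z'=1_I-(b/a)1_J$, so that $az'$ is admissible or zero. Lemma 4 gives $\|z-z'\|_1\lesssim1$. All columns of $G$ have norm $\sqrt n$, so
$$\|Gz'\|^2\lesssim M.\tag{8}$$

By (8) and the number of repetitions, each row $g$ of $G_2$ has $\langle g,z'\rangle^2\lesssim L^3$. Take any row of $G_1$ and set it to zero on its own group. The result is the average of two rows of $G_2$, so it satisfies the same bound.

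Subtracting these contributions from $G_1z'$ leaves the products with $W\otimes P$. Let $z'_\beta$ be the restriction of $z'$ to the block $\beta$. Since the columns of $W$ are orthogonal, we obtain
$$L^4\sum_{\beta=1}^B\|Pz'_\beta\|^2\lesssim ML^3.$$

The entries of $Pz'_\beta$ are multiples of $1/a$. By Lemma 2, each block with $z'_\beta\ne0$ therefore has
$$\|Pz'_\beta\|^2\ge\frac{n_0}{2\ell^2a^2}\gtrsim\frac M{L^5}.$$
So the number of such blocks is $\lesssim L^4$, and $\mathrm{wt}(z')\lesssim M/L$. In particular $\mathrm{wt}(z')\le M/\ell^4$.

Now the part $G_4$ and (8) give $\|z'\|^2\lesssim1$. The nonzero entries of $z'$ are at least $1/a$ in absolute value, so $\|z'\|_1\le a\|z'\|^2\lesssim1$. Hence $\|z\|_1\lesssim1$, and $\|z\|_1^2/L=o(1)$.

Finally, $\|z\|^2=\theta|I\triangle J|\ge1$ by (1). Thus (5) gives (4), which completes the proof. ∎

## 4 Noise threshold for coalitions of bounded size

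We return to the regime of [1], where $t$ is fixed and $n\to\infty$.

**Theorem 3.** Let $t\ge2$ and $\alpha=\gamma/(16t(t-1))$. If $\gamma>1$, every Euclidean $(t,\sqrt{\alpha n})$ code with at least $t$ columns has fewer than $\gamma/(\gamma-1)$ columns. If $0\le\gamma<1$ is fixed, then $\liminf_{n\to\infty}R_E(n,t,\sqrt{\alpha n})$ is positive for every $t$, and
$$\liminf_{n\to\infty}R_E(n,t,\sqrt{\alpha n})\ge\frac{\log t}{4t}(1+o(1)),\qquad t\to\infty.$$

Thus the optimal order $\log t/t$ of the rate persists at every fixed fraction of the critical noise. Ericson and Györfi [8] obtained the constant $1/4$ for sums. For averages, the common members of two coalitions of different sizes do not cancel. This is dealt with in the second case below.

*Proof.* The first claim follows from Proposition 1. For the others, let $G$ be a uniform sign matrix and use (F2) with $\varepsilon=(1-\gamma)/2$. Taking $k=2t$ and applying (1) proves (2) at a positive rate.

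Now fix $0<\zeta<1$, let $t$ be large, and put $M=\lfloor t^{(1-\zeta)n/(4t)}\rfloor$. Then (F2) applies with $k=\lfloor t/\log^2t\rfloor$, and its conclusion holds with probability tending to one as $n\to\infty$. Let $z$ be the difference vector of coalitions $I,J$ of sizes $r\le q\le t$, and let $D=|I\triangle J|$.

*The first case: $|I\cup J|\le k$.* Here (2) follows from (F2) and (1).

*The second case: $|I\cup J|>k$ and $D\le t/\log^3t$.* Then $|I\cap J|\ge k/2$. Write $z=x+y$, where $x$ is supported on $I\triangle J$ and $y$ on $I\cap J$. Since $q-r\le D$,
$$\|y\|^2\le\frac{rD^2}{(qr)^2}=\frac Dq\|z\|^2.$$
Split $y$ into at most $2r/k$ vectors of weight at most $k$ with disjoint supports. By (F2) and the Cauchy–Schwarz inequality,
$$\|Gy\|^2\le\frac{4rn}{k}\|y\|^2\le\frac{4D}{k}\,n\|z\|^2.$$
Also $\|Gx\|^2\ge(1-\varepsilon)(1-2D/k)\,n\|z\|^2$. We have $D/k=O(1/\log t)$ and $1-\varepsilon>\gamma$. So for large $t$ the triangle inequality gives $\|Gz\|^2>\gamma n\|z\|^2$, and (2) follows from (1).

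*The third case: $D>t/\log^3t$.* At least $D$ entries of $tz$ have absolute value at least $1$. For a uniform sign vector $g$, applying (F1) to consecutive unit intervals gives
$$\mathbb E\,e^{-\langle g,tz\rangle^2}\le C/\sqrt D$$
with an absolute constant $C$. If (2) fails, then $\|G(tz)\|^2\le2n$. By Markov's inequality this has probability at most $(Ce^2/\sqrt D)^n$. There are at most $M^{2t}$ pairs of coalitions, so the total failure probability is at most
$$\big(Ce^2\,t^{-\zeta/2}\log^{3/2}t\big)^n.$$
For large $t$ this tends to zero as $n\to\infty$. Since $\zeta$ is arbitrary, the theorem follows. ∎

## 5 Conclusion

When coalitions of any size are allowed, hiding the size by averaging costs the dealer nothing asymptotically, and neither does Euclidean noise below the threshold. Hamming noise costs exactly the factor $1/(1-2\tau)$. The Euclidean threshold $\delta^2=n/(16t(t-1))$ holds both for fixed $t$ and for $t\ge M/2$.

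Two questions are left open here. The parity argument uses a matrix designed for all subsets of users, and it does not give the optimal constant when $t$ is much smaller than $M$. Also, we have an efficient decoder only for the noiseless code. It would be useful to attain the length in Theorem 1 with an explicit code that can be decoded in polynomial time.
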